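# SECOND ORDER OPTIMALITY CONDITIONS IN $L^\infty$ WITHOUT A PRESCRIBED SECOND NORM: A SHARP GEVREY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimization problems in $L^\infty$ with pointwise bounds and finitely many functional constraints. Second order sufficient conditions for them assume that Taylor remainders can be estimated in a second norm, usually that of $L^2$. We ask whether a suitable second norm always exists. For functionals of Gevrey order 2 that are continuous under bounded almost everywhere convergence, we prove that a weighted $L^2$ norm serves. Consequently, for such functionals and under the regularity assumption of Casas and Tröltzsch, the first and second order necessary conditions hold at a feasible point if and only if it becomes a local solution after adding a Tikhonov term, centred at the point, whose weight is arbitrarily small in $L^1$. On a nonatomic measure space, both statements fail for every Gevrey order greater than 2. The results are applied to two elliptic control problems with Gevrey data.

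**Key words.** Second order optimality conditions, two-norm discrepancy, Gevrey classes, Grothendieck's inequality

**AMS subject classifications.** 49K27, 90C48, 49K20, 46G05, 26E10

## 1. Introduction.

Throughout, $(X,\mathcal S,\mu)$ is a measure space with $0<\mu(X)<\infty$, and $u_a,u_b\in L^\infty(X)$. We are concerned with local solutions, in the norm of $L^\infty(X)$, of the problem

$$
\text{(P)}\quad\begin{cases}\text{Minimize } J(u)\\ u_a\le u\le u_b \ \text{ a.e. in } X,\\ G_j(u)=0,\quad 1\le j\le m_1,\\ G_j(u)\le 0,\quad m_1<j\le m.\end{cases}
$$

Casas and Tröltzsch [3] proved necessary and sufficient second order conditions for (P). The sufficient ones need their assumption (A3). It requires the first two derivatives to be bounded, and the Hessian of the Lagrangian to be continuous at the reference point, when increments are measured in $L^2(X)$. This is the usual treatment of the two-norm discrepancy; see Ioffe [9] and Maurer [13].

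Problem (P) depends on $\mu$ only through its null sets, whereas (A3) changes when $d\mu$ is replaced by $w\,d\mu$. *Is the existence of a second norm a restriction on the functionals, or only a matter of choosing the measure?* This bears on how far the necessary conditions are from being sufficient. In finite dimensions they become sufficient at $\bar u$ once $\gamma|u-\bar u|^2$ is added to the objective, however small $\gamma>0$ is. For (P), the counterpart that does not favour any measure is to add $\int_X\omega\,(u-\bar u)^2d\mu$, with $\omega\ge0$ small in $L^1(X)$.

The answer depends on how fast the derivatives grow. A $C^\infty$ map $F$ between real Banach spaces is of *Gevrey class* $\mathcal G^s$ near $\bar u$ if there are $A,B,r>0$ such that

$$
\|F^{(k)}(u)\|\le A\,B^k\,(k!)^s\qquad\text{for all } k\ge0 \text{ and } \|u-\bar u\|<r. \tag{1.1}
$$

Derivatives carry the norm of multilinear maps. The order $s=1$ corresponds to analytic maps.

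For functionals that are continuous under bounded a.e. convergence, we show that the threshold is $s=2$. In the class $\mathcal G^2$ there is always a weighted $L^2$ norm that controls the second order expansion at $\bar u$ (Theorem 2.1). This is less than (A3), but it is enough for the sufficiency theorem (Corollary 3.3). Under the regularity assumption of [3], we then compute the infimum of $\|\omega\|_{L^1}$ over the weights that make $\bar u$ a local solution. It vanishes exactly when the necessary conditions of [3] hold (Theorem 3.1). No second norm, extended critical cone or Legendre condition occurs in the hypotheses of that theorem. If $\mu$ is nonatomic, both theorems fail as soon as $B$ in (1.1), with $s=2$, is allowed to tend to infinity with $k$, however slowly (Theorem 5.1).

The gap between necessary and sufficient conditions has also been studied by Bonnans and Zidani [2], Casas and Tröltzsch [4], Christof and Wachsmuth [5] and Wachsmuth [17]. These works postulate a second order expansion with respect to a given norm.

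The closest predecessor of Theorem 2.1 is Grothendieck's theorem, by which every bounded bilinear form on a space $C(K)$ is bounded in some $L^2$ norm [15, Theorem 2.1]. It takes care of the Hessian, but not of the remainder. Multilinear versions are due to Blei and Tonge; see [1], [16]. For bounded polynomials on the Boolean cube, dominating weights appear as fractional certificates in the work of Kulkarni and Tal [10] and Lovett and Zhang [11], which suggested Lemma 2.2 below. All these results concern polynomials. A functional of class $\mathcal G^2$ may vanish to infinite order without being zero, so it cannot be treated term by term. We know of no earlier result on the Gevrey threshold, or on the characterization in Theorem 3.1.

Section 2 produces the second norm and Section 3 contains the optimality conditions. Control problems are discussed in Section 4 and counterexamples in Section 5.

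## 2. Existence of the Second Norm.

In this section $F$ is a real functional on an open ball $B_r(\bar u)$ of $L^\infty(X)$. We impose two assumptions.

**(H1)** $F$ is of class $C^\infty$ and satisfies (1.1) with $s=2$.

**(H2)** If $u_k,u\in B_r(\bar u)$ and $u_k\to u$ a.e., then $F(u_k)\to F(u)$.

Both depend on $\mu$ only through its null sets. For $0\le w\in L^1(X)$ we put $\|h\|_w^2=\int_X w\,h^2\,d\mu$.

**THEOREM 2.1.** *Suppose that $F$ satisfies* (H1) *and* (H2). *Then there exist $\rho>0$ and $f,w\in L^1(X)$, with $w\ge1$, such that for all $h,\tilde h\in L^\infty(X)$*

$$
F'(\bar u)h=\int_X f\,h\,d\mu,\qquad |f|\le w, \tag{2.1}
$$

$$
|F''(\bar u)[h,\tilde h]|\le\|h\|_w\|\tilde h\|_w, \tag{2.2}
$$

*and, whenever $\|h\|_\infty\le\rho$,*

$$
\Big|F(\bar u+h)-F(\bar u)-F'(\bar u)h-\tfrac12F''(\bar u)[h,h]\Big|\le\|h\|_\infty\|h\|_w^2. \tag{2.3}
$$

The proof requires four lemmas. The first two are set in $\mathbb R^n$, always with the maximum norm. In this section $C$ denotes absolute constants; in particular, they do not depend on $n$. For real $g\in C^\infty(\mathbb R^n)$ and $B>0$ we define

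$$
|g|_B=\sup_{k\ge0}\ \sup_{x\in\mathbb R^n}\frac{\|g^{(k)}(x)\|}{B^k(k!)^2},
$$

and we fix

$$
B_0=e^{-9\pi},\qquad B_1=4^{-9}B_0,\qquad \rho_0=\frac{B_1}{\pi e^2}.
$$

**LEMMA 2.2.** *Let $|g|_{B_0}<\infty$, and let $\xi$ be a random vector in $[-1,1]^n$ with $\mathbb E|\xi_a|\le q$ for $1\le a\le n$. Then*

$$
|\mathbb E\,g(\xi)-g(0)|\le C\,q^{1/4}\,|g|_{B_0}.
$$

*Proof.* We may suppose that $|g|_{B_0}=1$ and $0<q\le e^{-4\pi}$. Let $k\ge1$ be the largest integer such that $D:=e^{\pi k}\le q^{-1/4}$. Since $D^{-1}\le e^\pi q^{1/4}$, it is enough to obtain the bound $C/D$. Put

$$
N=\lceil D^7\rceil,\qquad\theta=D^{-5}.
$$

(i) *An almost holomorphic extension.* We use the classical extension by a truncated Taylor series; cf. [7]. For $z=x+iy\in\mathbb C^n$ let

$$
\tilde g(z)=\sum_{l=0}^k\frac{i^l}{l!}\,g^{(l)}(x)[y,\dots,y].
$$

On applying $\partial/\partial\bar z_a=\frac12(\partial/\partial x_a+i\,\partial/\partial y_a)$, the sum telescopes to $\frac{i^k}{2\,k!}\,g^{(k+1)}(x)[y,\dots,y,e_a]$. Hence, for $\|y\|_\infty\le1/k$,

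$$
|\tilde g(z)|\le\sum_{l=0}^kB_0^l\frac{l!}{k^l}\le2,\qquad
\sum_{a=1}^n\Big|\frac{\partial\tilde g}{\partial\bar z_a}(z)\Big|\le B_0^{k+1}(k+1)^2\frac{k!}{k^k}\le CD^{-9}. \tag{2.4}
$$

On the half-plane $\operatorname{Re}\zeta\ge0$, the function $\phi(\zeta)=(\pi k)^{-1}\log(1+\zeta)$ satisfies $|\operatorname{Im}\phi|\le1/(2k)$ and $|\phi'|,|\phi''|\le1$. For $p=(p^+,p^-)\in\mathbb C^{2n}$ with entries in this half-plane, we set

$$
K(p)=\tilde g\big(\phi(p^+)-\phi(p^-)\big),
$$

where $\phi$ acts on each entry. By (2.4),

$$
|K|\le2,\qquad\sum_{a=1}^{2n}\Big|\frac{\partial K}{\partial\bar p_a}\Big|\le CD^{-9}. \tag{2.5}
$$

The restriction of $K$ to $[0,\infty)^{2n}$ is $g(\phi(p^+)-\phi(p^-))$. Its first and second derivatives have norm at most $C$.

(ii) *Independent copies.* Let $\xi^+,\xi^-\ge0$ be the positive and negative parts of $\xi$, and let $\eta=(e^{\pi k\xi^+}-1,\ e^{\pi k\xi^-}-1)$. Then $K(\eta)=g(\xi)$ and $K(0)=g(0)$. Since $e^{\pi kt}-1\le Dt$ on $[0,1]$, we have $0\le\eta_a\le D$ and $\mathbb E\,\eta_a\le Dq\le D^{-3}$. For every fixed $p\in[0,\infty)^{2n}$, Taylor's formula gives

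$$
|\mathbb E\,K(p+\theta\eta)-K(p)|\le\theta\,|K'(p)\,\mathbb E\eta|+C\theta^2D^2\le CD^{-8}. \tag{2.6}
$$

Take independent copies $\eta^1,\dots,\eta^N$ of $\eta$. With $\Delta=\{\zeta\in\mathbb C:|\zeta-1|\le1\}$, define the random function

$$
H(\zeta)=K\Big(\sum_{j=1}^N\zeta_j\eta^j\Big),\qquad\zeta\in\Delta^N.
$$

Let $\zeta^0=(\theta,\dots,\theta)$, and let $\zeta^j$ be obtained from $\zeta^0$ by changing the $j$-th entry to $1$. We add the terms $\theta\eta^l$ one at a time and use (2.6) conditionally on the terms already present. As $ND^{-8}\le2/D$, this yields

$$
|\mathbb E\,H(\zeta^0)-g(0)|\le\frac CD,\qquad|\mathbb E\,H(\zeta^j)-\mathbb E\,g(\xi)|\le\frac CD\quad(1\le j\le N). \tag{2.7}
$$

(iii) *Comparison of harmonic measures.* Let $\Lambda_t$ be the harmonic measure on $\partial\Delta$ of an interior point $t$. For every $v\in C^1(\Delta)$,

$$
\Big|v(t)-\int v\,d\Lambda_t\Big|\le4\sup_\Delta\Big|\frac{\partial v}{\partial\bar\zeta}\Big|. \tag{2.8}
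$$

Indeed, the Cauchy transform of $\partial v/\partial\bar\zeta$ over $\Delta$ is continuous and bounded by $2\sup|\partial v/\partial\bar\zeta|$. Subtracting it from $v$ leaves a function that is holomorphic inside $\Delta$, and for this function the left side of (2.8) vanishes.

Now fix the values of $\eta^1,\dots,\eta^N$. From (2.5) we get $|H|\le2$ and $|\partial H/\partial\bar\zeta_j|\le CD^{-8}$. Let $\Pi=\Lambda_\theta^{\otimes N}$ and $\varrho=d\Lambda_1/d\Lambda_\theta$. Applying (2.8) to each of the $N$ variables in turn, we find

$$
\Big|H(\zeta^0)-\int H\,d\Pi\Big|\le\frac CD,\qquad\Big|H(\zeta^j)-\int H(\zeta)\varrho(\zeta_j)\,d\Pi(\zeta)\Big|\le\frac CD.
$$

The measure $\Lambda_1$ is uniform, and the Poisson kernel $d\Lambda_\theta/d\Lambda_1$ is at least $\theta/2$. Thus $0\le\varrho\le2/\theta$. Under $\Pi$ the variables $\varrho(\zeta_j)$ are therefore independent, with mean $1$ and variance at most $2/\theta$. Since $N\theta\ge D^2$, the Cauchy–Schwarz inequality gives

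$$
\Big|\frac1N\sum_{j=1}^NH(\zeta^j)-H(\zeta^0)\Big|\le\frac CD+2\Big(\frac2{N\theta}\Big)^{1/2}\le\frac CD.
$$

Taking expectations and using (2.7) completes the proof. □

The exponent $1/4$ is too small for our purpose, but it improves under iteration. The last step of the next proof is a form of Marchaud's inequality [12].

**LEMMA 2.3.** *Let $g$ have period $2$ in each variable, with $|g|_{B_1}<\infty$. For finitely many vectors $x^j\in\mathbb R^n$ and numbers $c_j>0$,*

$$
\Big|\sum_jc_j\big(g(x^j)-g(0)-g'(0)x^j\big)\Big|\le C\,|g|_{B_1}\max_{1\le a\le n}\sum_jc_j(x^j_a)^2. \tag{2.9}
$$

*Proof.* By homogeneity we may suppose that both $|g|_{B_1}$ and the maximum equal $1$.

(i) *A semigroup.* Let $N_j(t)$ be independent Poisson processes with rates $c_j$, and put

$$
Z_t=\sum_j\big(N_j(t)-c_jt\big)x^j,\qquad T_tv(x)=\mathbb E\,v(x+Z_t).
$$

We let $T_t$ act on smooth functions with period $2$ in each variable. These operators form a semigroup, commute with differentiation and do not increase the supremum norm. Two or more jumps occur before time $t$ with probability $O(t^2)$. Hence $\psi(t)=T_tg(0)$ has a right derivative at $0$, and $\psi'(0)$ is the sum on the left of (2.9).

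(ii) *Iteration of Lemma 2.2.* Each coordinate of $Z_t$ has mean zero and variance at most $t$. Reduction modulo $2$ turns $Z_t$ into a vector $\xi\in[-1,1]^n$ with $\mathbb E|\xi_a|\le t^{1/2}$. Lemma 2.2, applied to the translates of a periodic $v$, gives

$$
\|(T_t-I)v\|_\infty\le Ct^{1/8}|v|_{B_0}. \tag{2.10}
$$

Let $4B\le B_0$, and let $y^1,\dots,y^l$ be unit vectors. From $(k+l)!\le2^{k+l}k!\,l!$ we obtain

$$
\big|v^{(l)}(\cdot)[y^1,\dots,y^l]\big|_{B_0}\le(4B)^l(l!)^2\,|v|_B.
$$

Using (2.10) for all these derivatives, we get $|(T_t-I)v|_{4B}\le Ct^{1/8}|v|_B$. Nine applications, with $B=B_1,4B_1,\dots,4^8B_1$, lead to

$$
\|(T_t-I)^9g\|_\infty\le Ct^{9/8}. \tag{2.11}
$$

(iii) *Estimate of $\psi'(0)$.* Let $\ell(z)=\sum_{l=0}^8b_lz^l$ be the Taylor polynomial of degree $8$ of $\log z$ at $z=1$. Since $\log z^2=2\log z$, there is a fixed polynomial $S$ such that

$$
\ell(z^2)-2\ell(z)=S(z)(z-1)^9.
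$$

Put $\alpha(t)=t^{-1}\ell(T_t)g(0)=t^{-1}\sum_lb_l\psi(lt)$. Then $|\alpha(1)|\le C$, and (2.11) implies

$$
|\alpha(2t)-\alpha(t)|=\frac1{2t}\big|S(T_t)(T_t-I)^9g(0)\big|\le Ct^{1/8}.
$$

Summing over dyadic $t$, we see that $|\alpha(2^{-k})|\le C$ for all $k\ge0$. Finally, $\sum_lb_l=\ell(1)=0$ and $\sum_llb_l=\ell'(1)=1$, so $\alpha(t)\to\psi'(0)$ as $t\to0$. Thus $|\psi'(0)|\le C$. □

The next lemma turns inequalities such as (2.9) into weights. It combines the separation argument familiar from Grothendieck's theorem [15, §23] with the Yosida–Hewitt decomposition.

**LEMMA 2.4.** *Let $\emptyset\ne V\subset L^\infty(X)$, $\Phi:V\to\mathbb R$ and $\sigma\ge0$ have the following properties.*

(a) *For all finite families $v_j\in V$ and $c_j>0$, we have $\sum_jc_j\Phi(v_j)\le\sigma\|\sum_jc_jv_j^2\|_\infty$.*

(b) *If $v\in V$ and $(E_l)$ is a decreasing sequence in $\mathcal S$ with $\mu(E_l)\to0$, then there are $v_l\in V$ with $\|v_l-v\chi_{X\setminus E_l}\|_\infty\to0$ and $\Phi(v_l)\to\Phi(v)$.*

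*Then there exists $w\ge0$ with $\|w\|_{L^1}\le\sigma$ and $\Phi(v)\le\|v\|_w^2$ for all $v\in V$.*

*Proof.* The functions $\sum_jc_j(\sigma v_j^2-\Phi(v_j))$ form a convex cone in $L^\infty(X)$. By (a), it does not meet the open convex cone of functions with negative essential supremum. Separating the two cones, we obtain a positive functional $\nu\in L^\infty(X)^*$ with $\nu(1)=1$ and $\Phi(v)\le\sigma\nu(v^2)$ on $V$.

By [18, Theorems 1.22 and 1.23], $\nu=w_0\,d\mu+\nu_s$, where both terms are nonnegative and $\nu_s(\chi_{X\setminus E_l})=0$ for some decreasing sequence $(E_l)$ with $\mu(E_l)\to0$. For the functions $v_l$ from (b),

$$
\Phi(v_l)\le\sigma\nu(v^2\chi_{X\setminus E_l})+o(1)\le\sigma\|v\|_{w_0}^2+o(1).
$$

Therefore $w=\sigma w_0$ has the required properties. □

**LEMMA 2.5.** *Let $F$ satisfy* (H1) *and* (H2) *with $\bar u=0$ and $B=r=1$, and let $F(0)=0$ and $F'(0)=0$. Then there exists $w\ge0$ with $\|w\|_{L^1}\le CA$ such that*

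$$
|F(h)|\le\|h\|_w^2\qquad\text{whenever }\|h\|_\infty\le\rho_0.
$$

*Proof.* We take $A=1$ and apply Lemma 2.4 to $\Phi=|F|$ on the closed ball $V$ of radius $\rho_0$. Property (b) follows from (H2), with $v_l=v\chi_{X\setminus E_l}$.

By continuity, it is enough to check (a) for simple functions $v_j$. They are all constant on the cells of one partition of $X$ into $n$ sets of positive measure, so we may regard them as vectors of $\mathbb R^n$. Define

$$
g(x)=F(\rho_0\sin\pi x_1,\dots,\rho_0\sin\pi x_n).
$$

There are at most $k^k/l!$ partitions of $\{1,\dots,k\}$ into $l$ blocks. For $k\ge1$, the formula of Faà di Bruno and the inequality $k^k\le e^kk!$ give

$$
\|g^{(k)}(x)\|\le\pi^k\sum_{l=1}^k\frac{k^k}{l!}(l!)^2\rho_0^l\le(\pi k)^k(1+\rho_0k)^k\le e^{1/\rho_0}(\pi\rho_0k^2)^k\le e^{1/\rho_0}B_1^k(k!)^2.
$$

Since also $|g|\le1$, we have $|g|_{B_1}\le C$. Moreover $g(0)=0$ and $g'(0)=0$.

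Write $v_j=\rho_0\sin\pi x^j$ with $\|x^j\|_\infty\le1/2$. Then $|x^j|\le|v_j|/(2\rho_0)$ in each coordinate. We apply Lemma 2.3 first to the indices with $F(v_j)\ge0$ and then to the others. The two inequalities add up to (a), with an absolute constant $\sigma$. □

*Proof of Theorem 2.1.* (i) *The terms of low order.* Let $P_l(h)=F^{(l)}(\bar u)[h,\dots,h]/l!$. As $t\to0$,

$$
t^{-l}\Big(F(\bar u+th)-\sum_{j<l}t^jP_j(h)\Big)\longrightarrow P_l(h)
$$

uniformly on bounded sets. By (H2) and induction, each $P_l$ is continuous under bounded a.e. convergence. In particular, the Radon–Nikodym theorem provides a density $f\in L^1(X)$ for $P_1$.

Lemma 2.5 applies to $P_2$ and $P_3$. By homogeneity, it gives integrable weights $w_2,w_3$ with

$$
|P_2(h)|\le\|h\|_{w_2}^2,\qquad|P_3(h)|\le\|h\|_\infty\|h\|_{w_3}^2\qquad\forall h\in L^\infty(X).
$$

Polarization yields (2.2) for every $w\ge2w_2$.

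(ii) *The remainder.* Let $R(h)=F(\bar u+h)-\sum_{l=0}^3P_l(h)$ and $t_0=\min\{r,1/B\}$. For $0<t\le t_0$, consider $F_t(h)=t^{-4}R(th)$ on the open unit ball. If $k\ge4$, then $\|F_t^{(k)}\|\le AB^4(k!)^2$. The function $F_t$ and its first three derivatives vanish at $0$, so they are bounded by $AB^4(4!)^2$. Lemma 2.5 thus gives weights $w^t$, bounded in $L^1(X)$ uniformly in $t$, such that

$$
|R(h)|\le t^2\|h\|_{w^t}^2\qquad\text{if }\|h\|_\infty\le\rho_0t.
$$

Put $t_l=2^{-l}t_0$, $\rho=\rho_0t_0$ and $w_4=(2/\rho_0)\sum_{l\ge0}t_lw^{t_l}\in L^1(X)$. Given $0<\|h\|_\infty\le\rho$, we choose $l$ with $\rho_0t_l/2<\|h\|_\infty\le\rho_0t_l$ and obtain $|R(h)|\le\|h\|_\infty\|h\|_{w_4}^2$. The theorem follows with $w=1+|f|+2w_2+w_3+w_4$. □

## 3. Necessary and Sufficient Optimality Conditions.

From now on $\bar u$ is a feasible point of (P), and $I_0=\{j:G_j(\bar u)=0\}$. In this section $J,G_1,\dots,G_m$ satisfy (H1) and (H2). We use the regularity assumption of [3]:

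$$
\begin{cases}\text{there are }\varepsilon_{\bar u}>0\text{ and }h_j\in L^\infty(X),\ j\in I_0,\text{ vanishing outside}\\ \{u_a+\varepsilon_{\bar u}\le\bar u\le u_b-\varepsilon_{\bar u}\},\text{ such that }G_i'(\bar u)h_j=\delta_{ij}\text{ for }i,j\in I_0.\end{cases} \tag{3.1}
$$

With $L=J+\sum_j\bar\lambda_jG_j$, the first order conditions on the multipliers $\bar\lambda\in\mathbb R^m$ are

$$
\begin{cases}\bar\lambda_j\ge0\ \text{ for }j>m_1,\qquad\bar\lambda_j=0\ \text{ for }j\notin I_0,\\ L'(\bar u)(u-\bar u)\ge0\ \text{ whenever }u_a\le u\le u_b.\end{cases} \tag{3.2}
$$

Suppose that such multipliers exist. Under (3.1) they are unique, because $\bar\lambda_j=-J'(\bar u)h_j$ for $j\in I_0$. Let $d\in L^1(X)$ be the density of $L'(\bar u)$. Then $d\,(u-\bar u)=|d|\,|u-\bar u|$ a.e. for every feasible $u$, and $d=0$ a.e. where $u_a<\bar u<u_b$.

Theorem 2.1 provides an integrable $w\ge1$ for which (2.1)–(2.3) hold simultaneously for $J$, the $G_j$ and $L$. We fix any such $w$. For $\tau\ge0$ we put

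$$
X^\tau=\{|d|>\tau w\},\qquad I_+=\{1,\dots,m_1\}\cup\{j>m_1:\bar\lambda_j>0\},\qquad Q(h)=L''(\bar u)[h,h].
$$

The cone $C^\tau_{\bar u}$ consists of the functions $h\in L^\infty(X)$ such that

$$
\begin{cases}G_j'(\bar u)h=0\ \text{ for }j\in I_+,\qquad G_j'(\bar u)h\le0\ \text{ for }j\in I_0\setminus I_+,\\ h\ge0\text{ where }\bar u=u_a,\quad h\le0\text{ where }\bar u=u_b,\quad h=0\text{ on }X^\tau.\end{cases}
$$

The cone $C^0_{\bar u}$ does not depend on $w$ and is the critical cone of [3]. The second order necessary condition is

$$
Q(h)\ge0\qquad\forall h\in C^0_{\bar u}. \tag{3.3}
$$

We shall use the following result [3, Theorems 2.1 and 2.2]. Let $\bar u$ be a local solution satisfying (3.1). Suppose that the functionals are $C^2$ near $\bar u$, that their first derivatives at $\bar u$ have densities in $L^2(X)$, and that the quadratic forms of their second derivatives at $\bar u$ are continuous under bounded a.e. convergence. Then (3.2) and (3.3) hold for some $\bar\lambda$.

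For $0\le\omega\in L^1(X)$, let $(\mathrm P_\omega)$ be the problem with the constraints of (P) and the objective $J(u)+\|u-\bar u\|_\omega^2$. We measure how far $\bar u$ is from being optimal by

$$
\kappa(\bar u)=\inf\big\{\|\omega\|_{L^1}:\ \omega\ge0,\ \bar u\text{ is a local solution of }(\mathrm P_\omega)\big\},
$$

with $\inf\emptyset=+\infty$.

**THEOREM 3.1.** *Let $\bar u$ be feasible for* (P), *let $J$ and the $G_j$ satisfy* (H1) *and* (H2), *and suppose that* (3.1) *holds. Then $\kappa(\bar u)$ is finite if and only if there are multipliers satisfying* (3.2). *In that case*

$$
\kappa(\bar u)=\sup\Big\{-\frac12\sum_{i=1}^nQ(v_i):\ n\ge1,\ v_i\in C^0_{\bar u},\ \sum_{i=1}^nv_i^2\le1\text{ a.e.}\Big\}. \tag{3.4}
$$

*In particular, $\kappa(\bar u)=0$ if and only if the necessary conditions* (3.2) *and* (3.3) *hold.*

The proof uses the following estimate. The correction of $u-\bar u$ by means of the functions $h_j$ is taken from [3, §3].

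**LEMMA 3.2.** *In the setting of Theorem 3.1, suppose that* (3.2) *holds and that $Q(h)\ge\delta\|h\|_w^2$ on $C^\tau_{\bar u}$, where $\delta\ge0$ and $\tau\ge0$. Then for every $\gamma>0$ there are $M,\varepsilon>0$ such that every feasible $u=\bar u+v$ with $\|v\|_\infty<\varepsilon$ satisfies*

$$
J(u)-J(\bar u)\ge\Big(\frac\delta2-\gamma\Big)\|v\|_w^2+\int_X|d|\,|v|\,d\mu-M\|v\chi_{X^\tau}\|_w^2. \tag{3.5}
$$

*Proof.* We take $\|v\|_\infty\le\min\{1,\rho\}$, with $\rho$ as in (2.3). The constants below do not depend on $u$.

(i) *Distance from $v$ to the cone.* Write $v_2=v\chi_{X^\tau}$, $v_1=v-v_2$ and $s=\sum_{j\in I_+}|G_j(u)|$. Let

$$
\alpha_j=G_j'(\bar u)v_1\quad(j\in I_+),\qquad\alpha_j=\max\{0,G_j'(\bar u)v_1\}\quad(j\in I_0\setminus I_+).
$$

The functions $h_j$ vanish on $X^\tau$ and wherever a bound is active. Hence $h=v_1-\sum_{j\in I_0}\alpha_jh_j$ belongs to $C^\tau_{\bar u}$. For $j\in I_0$, (2.1)–(2.3) imply

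$$
|G_j'(\bar u)v_1-G_j(u)|\le c\big(\|v_2\|_w+\|v\|_w^2\big).
$$

Since $G_j(u)\le0$, we get $|\alpha_j|\le s+c(\|v_2\|_w+\|v\|_w^2)$ for all $j\in I_0$, and therefore

$$
\|v-h\|_w\le c\big(s+\|v_2\|_w+\|v\|_w^2\big).
$$

The quadratic form $Q-\delta\|\cdot\|_w^2$ is bounded with respect to $\|\cdot\|_w$ and is nonnegative at $h$. Expanding it at $h=v-(v-h)$ and using Young's inequality, we find an $M>0$ with

$$
\frac12Q(v)\ge\frac{\delta-\gamma}2\|v\|_w^2-M\big(s^2+\|v_2\|_w^2+\|v\|_w^4\big). \tag{3.6}
$$

(ii) *The increment of $J$.* Let $\lambda_*$ be the smallest positive multiplier of an inequality constraint, or $1$ if there is none. Feasibility gives $J(u)-J(\bar u)\ge L(u)-L(\bar u)+\lambda_*s$. By (2.3) for $L$ and (3.6),

$$
\begin{aligned}J(u)-J(\bar u)\ge{}&\int_X|d|\,|v|\,d\mu-M\|v_2\|_w^2+(\lambda_*-Ms)\,s\\&+\Big(\frac{\delta-\gamma}2-\|v\|_\infty-M\|v\|_w^2\Big)\|v\|_w^2.\end{aligned}
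$$

Both $s$ and $\|v\|_w$ tend to zero with $\|v\|_\infty$, so (3.5) holds for small $\varepsilon$. □

We also record that, for every $\theta>0$,

$$
\|v\chi_{X^\theta}\|_w^2\le\frac{\|v\|_\infty}\theta\int_X|d|\,|v|\,d\mu. \tag{3.7}
$$

*Proof of Theorem 3.1.* (i) *The lower bound for $\kappa(\bar u)$.* Suppose that $\bar u$ is a local solution of some $(\mathrm P_\omega)$. Multiply $\mu$ by the sum of the weights that Theorem 2.1 gives for $J$ and the $G_j$. With respect to the new measure, the first derivatives at $\bar u$ have bounded densities. The second derivatives, including that of the added term, have the required continuity by (2.2) and dominated convergence. The quoted result of [3] therefore applies to $(\mathrm P_\omega)$.

The added term has zero derivative at $\bar u$, so we obtain (3.2) and

$$
-\tfrac12Q(v)\le\|v\|_\omega^2\qquad\forall v\in C^0_{\bar u}.
$$

Denote the supremum in (3.4) by $\sigma$. Summation gives $\sigma\le\|\omega\|_{L^1}$. Since the multipliers do not depend on $\omega$, we conclude that $\sigma\le\kappa(\bar u)$.

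(ii) *A weight for the Hessian.* Conversely, assume (3.2). By (2.2), $0\le\sigma\le\frac12\|w\|_{L^1}$. We apply Lemma 2.4 with $V=C^0_{\bar u}$ and $\Phi=-Q/2$. Property (a) follows from the definition of $\sigma$ by homogeneity. For (b) we take

$$
v_l=v\chi_{X\setminus E_l}+\sum_{j\in I_0}\big[G_j'(\bar u)(v\chi_{E_l})\big]h_j.
$$

Then $G_j'(\bar u)v_l=G_j'(\bar u)v$ for $j\in I_0$, so $v_l\in C^0_{\bar u}$. The sum tends to zero in $L^\infty(X)$ by (2.1). Thus $\|v_l-v\|_w\to0$ and $Q(v_l)\to Q(v)$. We obtain $\omega_0\ge0$ such that

$$
\|\omega_0\|_{L^1}\le\sigma,\qquad Q(v)+2\|v\|_{\omega_0}^2\ge0\quad\forall v\in C^0_{\bar u}.
$$

(iii) *The upper bound for $\kappa(\bar u)$.* Problem $(\mathrm P_{\omega_0})$ has the same $\bar\lambda$, $d$ and $C^0_{\bar u}$ as (P). After replacing $w$ by $w+2\omega_0$, we can apply Lemma 3.2 to it with $\delta=\tau=0$. Fix $\gamma>0$ and let $M$ be the resulting constant. The sets $X^0\setminus X^\theta$ decrease to a null set as $\theta\downarrow0$, so there is $\theta>0$ with $M\int_{X^0\setminus X^\theta}w\,d\mu\le\gamma$. Put

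$$
\omega=\omega_0+\big(\gamma+M\chi_{X^0\setminus X^\theta}\big)w.
$$

For feasible $u=\bar u+v$ with $\|v\|_\infty<\min\{\varepsilon,\theta/M\}$, (3.5) and (3.7) give

$$
J(u)+\|v\|_\omega^2-J(\bar u)\ge\int_X|d|\,|v|\,d\mu-M\|v\chi_{X^\theta}\|_w^2\ge0.
$$

Hence $\kappa(\bar u)\le\sigma+\gamma(\|w\|_{L^1}+1)$. Letting $\gamma\to0$ proves (3.4). Finally, $\sigma=0$ is equivalent to (3.3). □

Adding a small positive constant to $\omega$ also gives quadratic growth in $L^2(X)$ for $(\mathrm P_\omega)$. For (P) itself, Lemma 3.2 with $\gamma=\delta/4$ and (3.7) with $\theta=\tau$ give the sufficiency theorem [3, Corollary 3.3] for the measure $w\,d\mu$, without (A3).

**COROLLARY 3.3.** *In the setting of Theorem 3.1, suppose that* (3.2) *holds and that $Q(h)\ge\delta\|h\|_w^2$ on $C^\tau_{\bar u}$ for some $\delta,\tau>0$. Then*

$$
J(u)\ge J(\bar u)+\frac\delta4\|u-\bar u\|_w^2
$$

*for all feasible $u$ in an $L^\infty$-neighbourhood of $\bar u$.*

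**REMARK 3.4.** Dunn's example [6], reproduced in [3, Remark 3.4], shows that coercivity on $C^0_{\bar u}$ does not imply local optimality. Take $X=(0,1)$, $a(x)=1-2x$, the bounds $0\le u\le2$, and

$$
J(u)=\int_0^1\big(2au-\operatorname{sign}(a)u^2\big)dx,\qquad\bar u=\max\{0,-a\}.
$$

Then

$$
J(\bar u+v)-J(\bar u)=\int_0^{1/2}(2av-v^2)\,dx+\int_{1/2}^1v^2\,dx.
$$

The weight $\omega=\chi_{(1/2-\gamma,\,1/2)}$ makes $\bar u$ a local solution for every $\gamma\in(0,1/2)$, in agreement with Theorem 3.1. Any weight with this effect satisfies $\omega\ge1-2a/\varepsilon$ on $(0,1/2)$ for some $\varepsilon>0$, so $\|\omega\|_\infty\ge1$. Thus the finite dimensional statement is false with small constant weights.

## 4. Application to Optimal Control.

### 4.1. A general state equation.

Let $Y$ and $Z$ be real Banach spaces. Suppose that $e:Y\times L^\infty(X)\to Z$ and $F_0,\dots,F_m:Y\times L^\infty(X)\to\mathbb R$ are of class $\mathcal G^2$ near $(\bar y,\bar u)$. Suppose also that $e(\bar y,\bar u)=0$ and that $\partial_ye(\bar y,\bar u)$ is an isomorphism. Near $(\bar y,\bar u)$, the equation $e(y,u)=0$ determines a state $y_u$, and we obtain a problem (P) with

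$$
J(u)=F_0(y_u,u),\qquad G_j(u)=F_j(y_u,u).
$$

**COROLLARY 4.1.** *Assume in addition that, for each fixed $y$ near $\bar y$, the maps $e(y,\cdot)$ and $F_j(y,\cdot)$ are continuous under a.e. convergence in a fixed ball around $\bar u$. Then $J$ and the $G_j$ satisfy* (H1) *and* (H2). *If $\bar u$ is feasible and* (3.1) *holds, Theorem 3.1 applies.*

*Proof.* Compositions of $\mathcal G^2$ maps between Banach spaces are of class $\mathcal G^2$. So is the implicit function defined by a $\mathcal G^2$ equation with an invertible partial derivative; see [8]. This gives (H1).

After shrinking the neighbourhoods, continuity of $\partial_ye$ yields

$$
\|y_1-y_2\|_Y\le c\,\|e(y_1,u)-e(y_2,u)\|_Z.
$$

If $u_k\to u$ a.e., it follows that

$$
\|y_u-y_{u_k}\|_Y\le c\,\|e(y_u,u_k)\|_Z\longrightarrow c\,\|e(y_u,u)\|_Z=0.
$$

The $F_j$ are Lipschitz continuous in $y$, uniformly in $u$, so (H2) follows. □

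In the examples, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$. We call $f(x,\xi)$ a *Gevrey integrand* if it is Borel measurable in $x$, smooth in $\xi$, and satisfies the bounds (1.1) with $s=2$ on every bounded set of $\xi$, uniformly in $x$. Its superposition operator is then of class $\mathcal G^2$ for the supremum norms. Polynomials with bounded coefficients are Gevrey integrands. So is the nonanalytic Arrhenius function $e^{-1/\xi}$, extended by zero to $\xi\le0$.

### 4.2. Boundary control with measure functionals.

Let $X=\Gamma$, with its surface measure, and consider

$$
-\Delta y+y=0\ \text{ in }\Omega,\qquad\partial_\nu y+b(x,y,u)=0\ \text{ on }\Gamma,
$$

$$
F_j(y,u)=\int_{\bar\Omega}\psi_j(x,y)\,d\mu_j+\int_\Gamma f_j(x,y,u)\,dS.
$$

Here $b,\psi_j,f_j$ are Gevrey integrands, $\partial_yb\ge0$, and the $\mu_j$ are finite signed Borel measures. Point values of the state are included.

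Fix $N-1<p<\infty$, and let $S:L^p(\Gamma)\to C(\bar\Omega)$ be the solution operator of the linear Neumann problem. It is compact, by the Hölder estimates in [14]. We take $Y=Z=C(\bar\Omega)$ and $e(y,u)=y+S\,b(\cdot,y,u)$. Then $\partial_ye$ is a compact perturbation of the identity. It is injective, because an element $z$ of its kernel satisfies

$$
\int_\Omega(|\nabla z|^2+z^2)\,dx+\int_\Gamma\partial_yb\;z^2\,dS=0.
$$

Hence it is an isomorphism. The continuity required in Corollary 4.1 follows from dominated convergence.

Thus, under (3.1), Theorem 3.1 holds in every dimension and with a nonlinear dependence on $u$. By comparison, the verification of (A3) for the surface measure in [3, §5] needs $u$ to enter linearly, and $N\le3$ if the equation is nonlinear.

### 4.3. Control in the coefficients.

Let $X=\Omega$, $Y=H^1_0(\Omega)$, $Z=H^{-1}(\Omega)$ and

$$
e(y,u)=-\operatorname{div}\big(a(x,u)\nabla y\big)-f,\qquad F_j(y,u)=\Psi_j(y)+\int_\Omega f_j(x,u)\,dx.
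$$

We assume that $f\in Z$, that the $f_j$ and the entries of the matrix $a$ are Gevrey integrands, that $a(\cdot,\bar u)$ is uniformly elliptic, and that the $\Psi_j$ are of class $\mathcal G^2$ near $\bar y$. The Lax–Milgram lemma shows that $\partial_ye(\bar y,\bar u)$ is an isomorphism. Under bounded a.e. convergence, $a(\cdot,u_k)\nabla y\to a(\cdot,u)\nabla y$ in $L^2(\Omega)^N$, and the integrals of the $f_j$ converge. Corollary 4.1 therefore applies, with no regularity of the state beyond $H^1_0(\Omega)$.

## 5. Sharpness of the Assumptions.

We finally show that the growth $B^k(k!)^2$ in (H1) cannot be relaxed. Take $m=0$, $u_a=-1$, $u_b=1$ and $\bar u=0$, and normalize $\mu(X)=1$. The example is built from the familiar logarithmic smoothing of the maximum norm.

**THEOREM 5.1.** *Let $\mu$ be nonatomic, and let $\gamma_k>0$ be any sequence tending to infinity. There is a $C^\infty$ functional $J$ on $L^\infty(X)$, continuous under bounded a.e. convergence, such that for some $A>0$*

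$$
\|J^{(k)}(u)\|\le A\,\gamma_k^k\,(k!)^2\qquad(k\ge1,\ \|u\|_\infty\le1),
$$

$$
J(0)=0,\qquad J'(0)=0,\qquad J''(0)[h,h]=2\|h\|_{L^2(X)}^2,
$$

*and yet $\kappa(0)=+\infty$. In particular, no $w\in L^1(X)$ and $\rho>0$ satisfy* (2.3) *for $J$.*

With $\gamma_k=\log(k+1)$, this $J$ belongs to $\mathcal G^s$ for every $s>2$.

*Proof.* (i) *The building block.* Let $\Phi(u)=\log\int_X\cosh u\,d\mu$. This functional is continuous under bounded a.e. convergence. It satisfies $0\le\Phi(u)\le\|u\|_\infty$, $\Phi'(0)=0$ and $\Phi''(0)[h,h]=\|h\|^2_{L^2(X)}$. For real $u$ and complex $z$ with $\|z\|_\infty\le1/3$,

$$
|\cosh(u+z)-\cosh u|\le(e^{1/3}-1)\cosh u\le\tfrac12\cosh u.
$$

Hence $\Phi(u+z)-\Phi(u)$ is holomorphic in such $z$ and bounded by $1$. Cauchy's estimate on a polydisc with $k$ radii equal to $1/(3k)$ gives

$$
\|\Phi^{(k)}(u)\|\le(3k)^k\qquad\text{for all }k\ge1\text{ and }u\in L^\infty(X). \tag{5.1}
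$$

(ii) *Definition of $J$.* For each $l\ge1$ we choose $\beta_l\ge l^2$ such that

$$
e^{-\beta_l/l}(3k\beta_l)^k\le\gamma_k^k(k!)^2\qquad\forall k\ge1. \tag{5.2}
$$

To see that this is possible, note that $e^{-\beta/l}\beta^k\le l^kk!$. The left side of (5.2) is thus at most $(3el)^k(k!)^2$, whatever $\beta_l$ is. This settles all $k$ with $\gamma_k\ge3el$. For the finitely many other $k$, it suffices to take $\beta_l$ large.

Put $a_l=2^{-l}e^{-\beta_l/l}$, $b=1+\frac12\sum_la_l\beta_l^2$ and

$$
J(u)=b\int_Xu^2\,d\mu-\sum_{l=1}^\infty a_l\,\Phi(\beta_lu).
$$

By (5.1) and (5.2), $b$ is finite, and the series converges uniformly on bounded sets together with each of its derivatives. This proves the stated continuity, the bounds and the formulas at $0$.

(iii) *No weight makes $0$ a local solution.* Let $0\le\omega\in L^1(X)$ and $0<t<1$. Choose $c$ with $\mu\{\omega\le c\}>0$. Since $\mu$ is nonatomic, this set contains sets $E$ of arbitrarily small positive measure. For $u=t\chi_E$,

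$$
\frac{J(u)+\|u\|_\omega^2}{\mu(E)}\le(b+c)t^2-\sum_{l=1}^\infty a_l\,\frac{\log\big(1+\mu(E)(\cosh\beta_lt-1)\big)}{\mu(E)}.
$$

By Fatou's lemma, the lower limit of the sum as $\mu(E)\to0$ is at least $\sum_la_l(\cosh\beta_lt-1)$. This series diverges, because $a_le^{\beta_lt}=2^{-l}e^{\beta_l(t-1/l)}\to\infty$. Hence the objective of $(\mathrm P_\omega)$ takes negative values at feasible points of norm $t$, for every $t\in(0,1)$. Therefore $\kappa(0)=+\infty$. If (2.3) held for some $w$, then $0$ would be a local solution of $(\mathrm P_w)$, which we have just excluded. □

**REMARK 5.2.** The integrability of the weights cannot be improved. On $X=(0,1)$, let $0\le a\in L^1$ belong to no $L^p$ with $p>1$, and let $J(u)=\int_0^1(u^2-au^4)\,dx$. Then (2.3) forces $w\ge\rho a$. Moreover, $0$ is a local solution of $(\mathrm P_\omega)$ only if $1+\omega\ge\varepsilon^2a$ for some $\varepsilon>0$. The same example shows that coercivity in the unweighted norm would not suffice in Corollary 3.3.

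**REMARK 5.3.** Theorem 2.1 cannot be strengthened to give all of (A3), which asks for (2.2) uniformly in a ball around $\bar u$. Let $X=(0,1)$, let $\mathcal Hu$ be the Hilbert transform of the extension of $u$ by zero, and put $J(u)=\int_0^1u^2\,\mathcal Hu\,dx$. Since $\mathcal H$ is bounded in $L^2$, this cubic functional satisfies (H1) and (H2). We have

$$
J''(u)[h,h]=2\int_0^1h^2\,\mathcal Hu\,dx+4\int_0^1u\,h\,\mathcal Hh\,dx.
$$

Suppose that $|J''(u)[h,h]|\le\|h\|_w^2$ for all $h$ and all small $u$, and choose a set $E=\{w\le c\}$ of positive measure. Testing with functions $h$ supported in $E$ shows that $\mathcal Hu$ is essentially bounded on $E$ for each such $u$. This is false for $u=t\chi_{(0,x_0)}$, where $t>0$ is small and $x_0\in(0,1)$ is a density point of $E$, because $\mathcal Hu(x)=(t/\pi)\log|x/(x-x_0)|$.

## REFERENCES

[1] R. Blei, *The Grothendieck inequality revisited*, Mem. Amer. Math. Soc., 232 (2014); arXiv:1111.7304.

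[2] J. F. Bonnans and H. Zidani, *Optimal control problems with partially polyhedric constraints*, SIAM J. Control Optim., 37 (1999), pp. 1726–1741.

[3] E. Casas and F. Tröltzsch, *Second order necessary and sufficient optimality conditions for optimization problems and applications to control theory*, SIAM J. Optim., 13 (2002), pp. 406–431.

[4] E. Casas and F. Tröltzsch, *Second order analysis for optimal control problems: improving results expected from abstract theory*, SIAM J. Optim., 22 (2012), pp. 261–279.

[5] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[6] J. C. Dunn, *On second order sufficient optimality conditions for structured nonlinear programs in infinite-dimensional function spaces*, in Mathematical Programming with Data Perturbations, A. Fiacco, ed., Marcel Dekker, 1998, pp. 83–107.

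[7] E. M. Dyn'kin, *The pseudoanalytic extension*, J. Anal. Math., 60 (1993), pp. 45–70.

[8] H. Harbrecht, M. Schmidlin, and C. Schwab, *The Gevrey class implicit mapping theorem with application to UQ of semilinear elliptic PDEs*, Math. Models Methods Appl. Sci., 34 (2024), pp. 881–917.

[9] A. D. Ioffe, *Necessary and sufficient conditions for a local minimum 3: second order conditions and augmented duality*, SIAM J. Control Optim., 17 (1979), pp. 266–288.

[10] R. Kulkarni and A. Tal, *On fractional block sensitivity*, Chicago J. Theoret. Comput. Sci., 2016, Article 8.

[11] S. Lovett and J. Zhang, *Fractional certificates for bounded functions*, Electronic Colloquium on Computational Complexity, Report TR22-107, 2022.

[12] A. Marchaud, *Sur les dérivées et sur les différences des fonctions de variables réelles*, J. Math. Pures Appl., 6 (1927), pp. 337–425.

[13] H. Maurer, *First and second order sufficient optimality conditions in mathematical programming and optimal control*, Math. Programming Study, 14 (1981), pp. 163–177.

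[14] R. Nittka, *Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains*, J. Differential Equations, 251 (2011), pp. 860–880.

[15] G. Pisier, *Grothendieck's theorem, past and present*, Bull. Amer. Math. Soc., 49 (2012), pp. 237–323.

[16] A. Tonge, *The von Neumann inequality for polynomials in several Hilbert–Schmidt operators*, J. London Math. Soc., 18 (1978), pp. 519–526.

[17] G. Wachsmuth, *No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints*, arXiv:1902.07750, 2019.

[18] K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc., 72 (1952), pp. 46–66.
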